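# Which Smoothers Are Bayes? Improper Priors, Penalized Least Squares and the Estimated Deviation from a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahba showed that a smoothing spline with a fixed smoothing parameter is a posterior mean under a partially improper prior. We prove converses, for normal errors with known variance and arbitrary proper or improper priors. Penalties are nonnegative, lower semicontinuous and zero somewhere. Let the penalty be a seminorm or any semialgebraic function, convex or not, and let the amount of smoothing depend on the data in any way. Then penalized least squares is a posterior mean only if it is affine in the data, is a radial shrinkage of Stein's kind, or shrinks a least squares fit in one fixed direction. All other such estimates are inadmissible under squared error loss. For an arbitrary penalty, the estimate can be a posterior mean at two fixed values of the smoothing parameter only if the penalty is quadratic on an affine subspace and infinite off it. The proofs rest on the complex zeros of the marginal density.

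## 1. Introduction

Suppose that

$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\qquad \varepsilon\sim N(0,\sigma^2I), \tag{1.1}$$

with $\sigma^2$ known. We identify $g$ with its vector of values, which may be any point of $\mathbb R^n$, and judge an estimate $\delta(y)$ by $E|\delta(y)-g|^2$. Wahba [18] considered a statistician who has some regression functions in mind but does not quite trust them. She measured the deviation from their span by a quadratic functional and, building on [13], showed that the penalized least squares estimate is a posterior mean under a prior that is flat on the regression coefficients. She also proposed that the data should decide how large a deviation to allow. She called the method "a (the?) natural extension" of Gauss–Markov regression. In this paper we take up the question mark, and ask which measures of deviation, and which ways of tuning them, give a posterior mean.

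By a *prior* we mean a nonzero measure $\pi$ on $\mathbb R^n$ for which

$$F(y)=\int \exp\{(y\cdot x-\tfrac12|x|^2)/\sigma^2\}\,\pi(dx) \tag{1.2}$$

is finite for all $y$. The posterior mean is $\sigma^2\nabla\log F$. An estimate is *Bayes* if it equals such a posterior mean almost everywhere, and we then use that version of it. By the theorem of Sacks [16] and Brown [4, Theorem 3.1.1], every admissible estimate is Bayes in this sense. The function $F$ is entire on $\mathbb C^n$ and satisfies

$$|F(u+iv)|\le F(u),\qquad u,v\in\mathbb R^n. \tag{1.3}$$

The dot product is extended bilinearly to complex vectors.

A *penalty* is a lower semicontinuous $J:\mathbb R^n\to[0,\infty]$ that vanishes at some point $x_0$. We call $\delta$ a *tuned estimate* for $J$ if, for almost every $y$,

$$\delta(y)\ \text{is a nearest point to } y \text{ in }\{x: J(x)\le J(\delta(y))\}. \tag{1.4}$$

This covers the minimizers of $\frac12|y-x|^2+\lambda(y)J(x)$ for every rule $\lambda(y)\ge0$, including unbiased risk estimation and cross-validation [8,18]. It also covers powers of $J$, and least squares constrained to an estimated deviation. We classify the tuned estimates that are Bayes when $J$ is a seminorm (Section 2) or is semialgebraic (Section 3). Section 4 treats arbitrary penalties with fixed $\lambda$, and Section 5 treats other families of linear smoothers.

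Posterior means are analytic, which is the familiar reason that estimates with kinks are inadmissible. That argument says nothing about smooth penalties tuned by smooth rules. Cohen [7] found all admissible linear estimates. Gribonval [11] showed that every posterior mean under a proper prior is a penalized least squares estimate for some penalty; see also [12]. Thus nonquadratic penalties can be Bayes, and a converse to Wahba's theorem needs some care. Datta and Polson [9] note that a polynomial log marginal density must be quadratic. Closest to Section 4 is Liu [15], who asks whether one penalty can reproduce the posterior means of a single prior at two noise levels, and bounds the excess risk from below when the prior has compact support. Our two priors are unrelated and may be improper. The use of (1.3) to study zeros is classical in the theory of characteristic functions [14].

## 2. Seminorm penalties and the estimated deviation

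Let $J$ be a seminorm whose null space $N_0$ is the span of the regression functions, and let $P_0y$ be the least squares fit in $N_0$. An example is

$$J(x)=\inf\{\|f^{(m)}\|_{L_q[0,1]}: f(t_i)=x_i,\ i=1,\dots,n\}.$$

For $q=2$ this gives the polynomial smoothing spline of degree $2m-1$.

**Theorem 1.** *Let $J$ be a seminorm that is not a constant multiple of the Euclidean distance to $N_0$, and let $\delta$ be a tuned estimate for $J$. Then*

*(i) $\delta$ is Bayes if and only if, almost everywhere, $\delta(y)=y$, or $\delta(y)=P_0y$, or $J^2(x)=x'Kx$ is a quadratic form and*

$$\delta(y)=(I+\lambda K)^{-1}y \tag{2.1}$$

*with a constant $\lambda\in(0,\infty)$.*

*(ii) $\delta$ is admissible if and only if it is one of the estimates in (i) and the subspace that it leaves fixed has dimension at most two.*

*Proof.* This will be deduced from Theorem 2 at the end of Section 3.

The estimates in (i) are exactly the generalized splines of [18] and their two limits. Within this class of penalties, therefore, the spline is the only Bayes compromise between the regression model and the raw data.

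For instance, take $J(x)=\|Dx\|_q$, with $D$ of full row rank at least two and $q\ne2$. This includes the lasso, bridge estimates and trend filtering. Every way of tuning them is inadmissible, apart from the two trivial ones.

The theorem also shows that the two proposals in [18] cannot be combined without losing the Bayes property. For the polynomial spline at $n\ge m+2$ distinct points, the $n-m$ positive eigenvalues of $K$ are distinct [10], so the theorem applies. The estimate is admissible exactly when $m\le2$ and $\lambda$ is a constant in $(0,\infty]$.

## 3. Semialgebraic penalties with arbitrary tuning

A penalty is *semialgebraic* if its epigraph is a finite union of sets defined by finitely many polynomial equations and inequalities. The class contains $\sum|x_i|^q$ for rational $q>0$, the number of nonzero coordinates, and the rank and nuclear norm. It contains the Huber, SCAD and elastic net penalties with their shape constants fixed, and it allows polyhedral or semidefinite constraints. We write $P_L$ for the orthogonal projection onto an affine subspace $L$.

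**Theorem 2.** *Let $J$ be a semialgebraic penalty and let $\delta$ be a tuned estimate for $J$. If $\delta$ is Bayes, then one of the following holds.*

*(i) $\delta$ is an affine function of $y$.*

*(ii) There are affine subspaces $N\subset L$ and a scalar function $\gamma$ such that*

$$\delta(y)=P_Ly-\gamma(|P_Ly-P_Ny|)\,(P_Ly-P_Ny).$$

*(iii) There are an affine subspace $L$, a unit vector $e$ parallel to $L$, and a scalar function $\gamma$ such that*

$$\delta(y)=P_Ly-\gamma(e\cdot y)\,e.$$

*Every other tuned estimate for $J$ is inadmissible.*

All three cases occur. Splines give (i). Scale mixtures of normal priors, as in [17], give (ii), and (iii) when $N$ has codimension one in $L$.

By rescaling we take $\sigma=1$, and we put $w=\log F$. The main step is the following lemma.

**Lemma.** *Let $n\ge2$. Let $F$ be entire on $\mathbb C^n$ and positive on $\mathbb R^n$, with $|F(y)|\le e^{C(1+|y|^2)}$. Let $H=w+\Pi(y,\nabla w)$, where $\Pi$ is a real polynomial. Suppose that near some real point $\nabla H\neq0$, and that on each real level surface of $H$ near this point any $n$ of the functions $y_1,\dots,y_n,w$ satisfy a nontrivial polynomial relation. Then either $w$ is a polynomial of degree at most two, or*

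$$F=G(R)\,e^{s}. \tag{3.1}$$

*Here $R$ and $s$ are real polynomials, $\deg R\ge1$ and $\deg s\le2$. The function $G$ is real and entire, has at least one zero, and is a polynomial if it has only finitely many. Moreover $dH\wedge dR=0$, and $R-t$ is irreducible for all but finitely many $t$.*

*Proof.* Let $Z$ be the zero set of $F$. If $Z$ is empty, then $w$ is entire with $\operatorname{Re}w\le C(1+|y|^2)$, so it is a polynomial of degree at most two. Assume that $Z\ne\emptyset$.

*Step 1. Complex level surfaces.* Take local holomorphic coordinates $(\zeta,c)$ with $c=H$, where $\zeta$ ranges over a small polydisc and $c$ over a disc $\Delta$ with real center.

A polynomial relation of degree at most $k$ among $n$ given functions of $\zeta$ exists exactly when all maximal minors of a matrix of Taylor coefficients vanish. These minors are holomorphic in $c$. So the set of $c$ with such a relation is either discrete or all of $\Delta$. There are uncountably many real $c$, so the assumed relations hold for every $c\in\Delta$.

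The level surface $H=c$ therefore lies in an irreducible algebraic hypersurface $S_c=\{P_c=0\}$, and $w$ is algebraic over the function field of $S_c$. By the same remark about minors, the irreducible polynomial $P_c$ has a fixed degree $d$ outside a discrete set of $c$. Shrink $\Delta$ so that it avoids this set and has radius less than $\pi$. By Cramer's rule, after shrinking again, we may take the coefficients of $P_c$ holomorphic in $c$ and real for real $c$.

*Step 2. The $S_c$ miss $Z$ and one another.* On the level surface, $w$ satisfies an equation $a_k(y)w^k+\dots+a_0(y)=0$ with $a_k\not\equiv0$ on $S_c$. Let $S'$ be the regular part of $S_c$ with the zeros of $Fa_k$ removed. It is connected, and every analytic continuation of $w$ in $S'$ satisfies the same equation.

Suppose that $F$ vanishes at a point of $S_c$. Take a holomorphic disc in $S_c$ centered there, with the punctured disc in $S'$. Each circuit of the center adds the same nonzero multiple of $2\pi i$ to $w$. The equation then has infinitely many roots at one point, which is impossible. Thus $S_c\cap Z=\emptyset$.

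The function $e^H=F\exp\Pi(y,\nabla F/F)$ is holomorphic off $Z$. By the identity theorem it equals $e^c$ on all of $S_c$. Hence the $S_c$ are pairwise disjoint.

*Step 3. The $P_c$ form a pencil.* (That large families of disjoint divisors come from a fibration is a known principle; see [3]. We give a direct argument for our case.)

Fix a smaller disc $\Delta'\subset\Delta$, distinct real $c_1,c_2\in\Delta'$, and $c'\in\Delta\setminus\Delta'$. For $y\in S_{c'}$, the function $c\mapsto P_c(y)$ has no zero in $\Delta'$, and it lies in a fixed finite dimensional space of holomorphic functions.

It follows that $R_0=P_{c_1}/P_{c_2}$ is bounded on $S_{c'}$. Otherwise, after normalizing in that space, a sequence of these functions would converge to a nonzero function vanishing at $c_2$, contrary to Hurwitz's theorem. A bounded regular function on an irreducible affine variety is constant. So $P_{c'}$ divides some $P_{c_1}-tP_{c_2}$, and comparison of degrees shows that it lies in the pencil $\operatorname{span}\{P_{c_1},P_{c_2}\}$.

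Since $S_{c_1}\cap S_{c_2}=\emptyset$, the map $R_0:\mathbb C^n\to\mathbb P^1$ is holomorphic. The identity $dH\wedge dR_0=0$ holds on an open set, and hence everywhere as an identity of meromorphic forms.

Reducible forms of degree $d$ form a closed subvariety of the forms of degree $d$. So all but finitely many members of the pencil are irreducible of degree $d$. Call the corresponding fibers of $R_0$ *ordinary*. We shall use the following standard consequence: a rational function that is constant on infinitely many ordinary fibers is a rational function of $R_0$.

*Step 4. Each component of $Z$ lies in a fiber.* Suppose that $R_0$ is not constant on some irreducible component of $Z$. Near a generic point of that component there are coordinates $(z_1,\dots,z_n)$ with $Z=\{z_1=0\}$ and $z_2=R_0$. Integrate $dH=dF/F+d\Pi$ around a small circle in $z_1$, with the other coordinates fixed. The integral is zero because $dH\wedge dz_2=0$. It is also $2\pi i$ times the order of vanishing of $F$, because $\Pi(y,\nabla F/F)$ is single valued. This is a contradiction.

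*Step 5. Factorization.* Suppose first that $Z$ has finitely many components. Then $F=Qe^s$ with $Q$ a nonconstant polynomial. Hadamard's theorem, applied on complex lines, shows that $s$ is a polynomial of degree at most two.

On each $S_c$, both $Q$ and $\log Q=w-s$ are algebraic. Since the logarithm is transcendental, $Q$ is constant there. So $Q$ is a nonconstant rational function of $R_0$. A pole of that function is a value omitted by $R_0$, so the pencil contains a polynomial without zeros, that is, a constant. The pencil is therefore $\operatorname{span}\{1,R\}$ with $R=P_{c_1}$ real, and $Q$ is a polynomial in $R$.

Now suppose that $Z$ has infinitely many components. Then it contains infinitely many ordinary fibers. Since $R_0$ is an open map and the components of $Z$ are locally finite, any limit point of the corresponding values is omitted by $R_0$. So again the pencil is $\operatorname{span}\{1,R\}$.

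Let the ordinary fibers in $Z$ be $\{R=t_j\}$, repeated according to the order of vanishing of $F$. Jensen's formula on a generic line gives $\#\{j:|t_j|\le r\}=O(r^{2/d})$. The canonical product $G_0$ with zeros $t_j$ has order at most $2/d$, so $G_0(R)$ has order at most two. Hence $F=Q\,G_0(R)e^s$, where the polynomial $Q$ accounts for the finitely many other components and $\deg s\le2$. As before, $Q$ is constant on the $S_c$, and so it is a polynomial in $R$.

In both cases $Z$, with its multiplicities, is invariant under conjugation. So the factors may be chosen real. ∎

*Proof of Theorem 2.* By (1.4), $|y-\delta(y)|\le|y-x_0|$. Thus $\delta=\nabla w$ grows at most linearly, and (1.3) gives the growth bound of the Lemma.

Let $L$ be the affine hull of the support of the prior. Then $\delta(y)=\delta(P_Ly)\in L$. By Fubini's theorem and Pythagoras' theorem, (1.4) holds within $L$, for the restriction of $J$ and almost every $y\in L$. We may therefore assume that $L=\mathbb R^n$. The cases $n\le1$ fall under (i) or (iii), so let $n\ge2$. Now $\nabla^2w$, the posterior covariance, is positive definite, and $\delta$ is an analytic diffeomorphism onto an open set $\Omega$. Put

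$$M=\tfrac12|y|^2-w,\qquad p=\nabla M=y-\delta(y),\qquad H=M-\tfrac12\,p\cdot p .$$

Then $dH=p\cdot d\delta$. So the analytic function $\Psi=H\circ\delta^{-1}$ on $\Omega$ satisfies

$$\nabla\Psi(x)=y-x\quad\text{when } x=\delta(y). \tag{3.2}$$

Assume that $\delta$ is not affine. Then $p\ne0$ on a dense open set. There is also a dense open set on each component of which $J$ is either identically infinite, or analytic and algebraic [2]. By (1.4), $J$ cannot be constant on an open subset of $\Omega$ where $p\neq0$. So on some open set $\nabla J\ne0$, and (1.4) makes $\nabla\Psi$ a nonzero multiple of $\nabla J$. Locally, then, $\Psi=f(J)$ with $f'\ne0$. On the surface $J(x)=c$ we have

$$y=x+f'(c)\nabla J(x),\qquad w=\tfrac12|y|^2-\tfrac12|y-x|^2-f(c).$$

These are algebraic functions of a point on an algebraic hypersurface, so any $n$ of them are algebraically dependent. The Lemma applies to $-H$. After renaming $s$, it gives

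$$M=s-\log G(R),\qquad \deg s\le2 .$$

Let $d=\deg R$ and $\omega=G'/G$, and put

$$a=s-\tfrac12\nabla s\cdot\nabla s,\qquad b=\nabla s\cdot\nabla R,\qquad W=\nabla R\cdot\nabla R .$$

Then $H=\Phi-\log G(R)$, where $\Phi=a+\omega(R)b-\frac12\omega(R)^2W$. Since $dH\wedge dR=0$,

$$\big(da+\omega(R)\,db-\tfrac12\omega(R)^2\,dW\big)\wedge dR=0. \tag{3.3}$$

We claim that $a$, $b$ and $W$ are polynomials in $R$.

If $G$ has infinitely many zeros, then $\omega(R)$ has poles along infinitely many hypersurfaces. The double poles in (3.3) force $dW\wedge dR=0$. The simple poles then force $db\wedge dR=0$, and so $da\wedge dR=0$. The claim follows.

Otherwise $G$ is a polynomial, and $\Phi$ is a rational function of $R$. Along a generic ray, $\omega(R)b$ and $\omega(R)^2W$ are bounded at infinity, so $\Phi=a+O(1)$. Hence either $a$ is constant or $d\le\deg a\le2$. We take the three possibilities in turn.

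* Suppose that $a$ is constant. Then $B=\nabla^2s$ satisfies $B^2=B$. If $Be=e\ne0$, then along lines parallel to $e$ the function $w$ is the logarithm of a polynomial plus an affine function. This contradicts strict convexity. So $B=0$, and then $s$ is constant because $a$ is. Thus $b=0$, and (3.3) gives the claim.

* Suppose that $d=2$. For generic $t$, the polynomial $a+\omega(t)b-\frac12\omega(t)^2W$ has degree at most two and is constant on $\{R=t\}$. It therefore lies in $\operatorname{span}\{1,R\}$. Three distinct values of $\omega(t)$ give the claim.

* Suppose that $d=1$. Then $W$ is constant. For $e\perp\nabla R$, (3.3) reads $\partial_ea+\omega(R)\partial_eb=0$, with $\partial_eb$ constant. Since $\omega$ has a pole, both derivatives vanish, and the claim follows.

Since $R$ is real, $W$ has degree exactly $2d-2$. This must be a multiple of $d$, so $d\le2$. If $d=2$, the identity $W=\alpha R+\beta$ shows that $\nabla^2R$ is a multiple of a projection whose range contains $\nabla R(0)$. So after a rigid motion, and an affine change of $R$, we may write $y=(y^{(1)},y^{(2)})$ with either $R=|y^{(1)}|^2$, or $y^{(1)}$ scalar and $R=y^{(1)}$.

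In both cases, the fact that $b$ is a polynomial in $R$ gives $s=s_1(R)+s_2(y^{(2)})$. The same fact for $a$ shows that $s_2-\frac12|\nabla s_2|^2$ is constant, so $\nabla^2s_2$ is a projection. But $I-\nabla^2s_2$ is a diagonal block of $\nabla^2w$ and is positive definite. Hence $\nabla^2s_2=0$, and then $s_2$ is constant.

Thus $M$ is a function of $R$ alone, and $\delta=y-\nabla M$ has the form (ii) or (iii). The last statement of the theorem follows from [4]. ∎

*Proof of Theorem 1.* The hypothesis on $J$ implies that $N_0$ has codimension at least two. Let $\delta$ be Bayes. By (1.4), $\delta(y)=y$ on $N_0$. Also, whenever $x=\delta(y)\notin N_0$,

$$y-x\in\mathbb R_+\,\partial J(x). \tag{3.4}$$

This holds for almost every such $y$ by (1.4). It extends to all such $y$ by continuity, since the subgradients $\xi\in\partial J(x)$ are bounded and satisfy $\xi\cdot x=J(x)$.

Let $L\supset N_0$ be the affine hull of the support of the prior. Suppose that $L\neq\mathbb R^n$ and that $x=\delta(y)\notin N_0$. Send $y$ to infinity in a direction $e\perp L$. Then $x$ does not change, and (3.4) gives $e\in\mathbb R_+\partial J(x)$. So $e\cdot x>0$, although $x\in L$. Hence either $L=N_0$ and $\delta=P_0$, or $L=\mathbb R^n$.

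Assume that $L=\mathbb R^n$ and that $\delta$ is not the identity. The function $\Psi$ in (3.2) is analytic and nonconstant near $0=\delta(0)$. By (3.2) and (3.4), it is constant along Lipschitz curves in a level set of $J$. Any two points $x,x'$ with $J=1$ are joined by such a curve. So $\Psi(\epsilon x)=\Psi(\epsilon x')$ for small $\epsilon>0$.

Let $\Psi_k$ be the first nonzero homogeneous term of $\Psi-\Psi(0)$. Then $\Psi_k$ is constant on $\{J=1\}$, and so $\Psi_k=\kappa J^k$ with $\kappa\neq0$. By (3.4), $\kappa>0$. Thus $J$ is semialgebraic, and Theorem 2 applies with $L=\mathbb R^n$.

In case (ii) of that theorem, $\nabla\Psi(x)$ is parallel to $x-P_Nx$. In case (iii) it is parallel to $e$. Take lowest order terms at $0$. Then $\nabla\Psi_k(x)$ is parallel either to a fixed vector, or to $x-P_Nx$ with $N$ a linear subspace. Either way $J$ is a multiple of the distance to $N_0$, which was excluded.

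So $\delta$ is linear and $\Psi-\Psi(0)=\kappa J^2$ is a quadratic form. Now (3.2) gives (2.1). Conversely, the estimates in (i) are posterior means under Gaussian priors with flat directions [18].

Part (ii) follows from [4] and Cohen's theorem [7]. The latter states that $Ay$ is admissible exactly when $A$ is symmetric with eigenvalues in $[0,1]$, at most two of which equal one. ∎

## 4. Arbitrary penalties with a fixed smoothing parameter

Some hypothesis on $J$ is needed in Theorem 2. For example, let $\sigma=1$ and let the prior be uniform on $\{-1,1\}^n$. The posterior mean $(\tanh y_i)$ minimizes $\frac12|y-x|^2+J(x)$ for the convex penalty

$$J(x)=\tfrac12\sum_i\{(1+x_i)\log(1+x_i)+(1-x_i)\log(1-x_i)-x_i^2\},\qquad x\in[-1,1]^n .$$

We now show that this kind of coincidence can happen at only one value of $\lambda$. No convexity, smoothness or algebraic structure is assumed.

**Theorem 3.** *Let $J$ be any penalty and let $0<\lambda_1<\lambda_2<\infty$. For $j=1,2$, let $\delta_j$ be the posterior mean for some prior $\pi_j$ and some error variance $\sigma_j^2$. Suppose that, for almost every $y$, $\delta_j(y)$ minimizes*

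$$\tfrac12|y-x|^2+\lambda_jJ(x).$$

*Then*

*(i) There are an affine subspace $L$ through $x_0$ and a nonnegative definite $K$ such that $J(x)=(x-x_0)'K(x-x_0)$ on $L$ and $J=\infty$ off $L$.*

*(ii) For a penalty not of this form, the penalized least squares estimate is inadmissible for all but at most one fixed $\lambda\in(0,\infty)$.*

*Proof.* Translate so that $x_0=0$. Put

$$V_j(x)=\tfrac12|x|^2+\lambda_jJ(x),\qquad \psi_j(y)=\sup_x\{y\cdot x-V_j(x)\}.$$

Then $\psi_j$ is convex, $0\le\psi_j(y)\le\frac12|y|^2$, and the supremum is attained. Every maximizer is a subgradient of $\psi_j$, so $\nabla\psi_j=\delta_j$ almost everywhere. After multiplying $\pi_j$ by a constant, we have $\psi_j=\sigma_j^2\log F_j$. In particular $\psi_j$ is smooth, and $\delta_j(y)$ is the unique maximizer for every $y$.

Let $r=\lambda_2/\lambda_1>1$. For real $z$, put $x=\delta_2(z)$ and $y=\{z+(r-1)x\}/r$. The map $z\mapsto y$ is onto, being the gradient of a strongly convex function. Since $rV_1=V_2+\frac{r-1}2|\cdot|^2$, the same $x$ attains the supremum defining $\psi_1(y)$. (This relation between the two minimizers is also used in [15].) Hence, for all real $y$,

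$$\psi_2\big(ry-(r-1)x\big)=r\psi_1(y)-\tfrac{r-1}2\,x\cdot x,\qquad x=\nabla\psi_1(y). \tag{4.1}$$

Divide by $\sigma_2^2$ and exponentiate. The resulting identity extends to any convex open subset of $\mathbb C^n$ that meets $\mathbb R^n$ and contains no zero of $F_1$.

On such a set write $y=u+iv$ and $h=\sigma_1^2\log|F_1|$. Then $x=\nabla_uh-i\nabla_vh$. Taking moduli, and using (1.3) for $F_2$, we find

$$rh+\tfrac{r-1}2\big(|\nabla_vh|^2-|\nabla_uh|^2\big)\le\tfrac12\,|ru-(r-1)\nabla_uh|^2 .$$

So, with $C$ depending only on $r$,

$$|\nabla_vh|^2\le C\big(|\nabla_uh|^2+|u|^2+|h|\big). \tag{4.2}$$

We show that (4.2) leaves no room for a zero of $F_1$. Choose $\eta>0$ with $C\eta^2=\frac12$, and let

$$\varphi(u+iv)=|v|+\eta\sqrt{1+|u|^2}.$$

This function is convex and has compact sublevel sets. Suppose that $F_1(y_*)=0$, and put $\tau=\varphi(y_*)$. For $T>0$, the closed set $\{h+T\varphi\le0\}$ contains $y_*$. It contains no real point, since $h=\psi_1\ge0$ on $\mathbb R^n$. Let $y_1$ minimize $\varphi$ over this set. Then $\varphi(y_1)\le\tau$, and $\varphi$ is smooth near $y_1$ with $|\nabla_v\varphi|=1$ and $|\nabla_u\varphi|\le\eta$.

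By continuity, $h+T\varphi\ge0$ on the compact convex set $\{\varphi\le\varphi(y_1)\}$, with equality at $y_1$. So $F_1$ has no zero in a convex neighborhood of this set, and (4.2) holds at $y_1$. The Lagrange condition at $y_1$ gives $\nabla h=-\mu\nabla\varphi$ with $\mu\ge T$. At that point $|u|\le\tau/\eta$ and $|h|\le T\tau$. Thus (4.2) yields

$$\tfrac12T^2\le\tfrac12\mu^2\le C(\tau^2/\eta^2+T\tau),$$

which is false for large $T$.

Therefore $\psi_1$ is entire, with $\operatorname{Re}\psi_1(u+iv)\le\frac12|u|^2$. It is then a polynomial of degree at most two. The bounds on $\psi_1$ give $\psi_1(y)=\frac12y'Ay$ with $0\le A\le I$.

Let $L$ be the range of $A$. Off $L$ we have $V_1\ge\psi_1^*=\infty$, where $\psi_1^*$ is the convex conjugate. Each $x\in L$ is the maximizer for some $y$, so $V_1(x)=\frac12x'A^+x$ there, with $A^+$ the pseudoinverse. This proves (i), and (ii) follows from [4]. ∎

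## 5. Other families of linear smoothers

One may also tune the range or order of a kernel, or the stopping time of a gradient flow. The resulting linear smoothers need not come from a single penalty, but the Lemma still applies.

**Theorem 4.** *Let $A(\lambda)$, $0\le\lambda\le1$, be symmetric matrices, continuous in $\lambda$ and analytic for $0<\lambda<1$. Suppose that $\delta(y)=A(\lambda(y))y$ is Bayes for some rule $\lambda(y)$. Then either $\delta$ is linear, or all the $A(\lambda)$ lie on one straight line in the space of matrices.*

*Proof.* Take $\sigma=1$ and $n\ge2$, and suppose that $\delta$ is not linear. By analyticity, $\lambda(y)\in(0,1)$ almost everywhere. The analytic set $\{(y,\lambda):0<\lambda<1,\ \delta(y)=A(\lambda)y\}$ is a countable union of analytic manifolds, and its projection has full measure. By Sard's theorem it has an analytic section $\lambda(y)$ over some open set.

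Put $H=w-\frac12y\cdot\nabla w$. If $H$ were constant, the Taylor series of $w$ would have only terms of degrees zero and two, and $\delta$ would be linear. So $H$ is not constant. Write $\dot A=dA/d\lambda$. Along the section,

$$\nabla H=-\tfrac12\big(y'\dot A(\lambda)y\big)\nabla\lambda .$$

On a smaller open set, therefore, $H=f(\lambda)$ with $f'\neq0$. Each level surface lies in the quadric

$$y'\dot A(\lambda)y=-2f'(\lambda),$$

and on it $w=f(\lambda)+\frac12y'A(\lambda)y$.

Since $|\delta(y)|\le C|y|$, the Lemma applies, and its first alternative is excluded. Hence, for an interval of $\lambda$, this quadric contains an irreducible fiber $\{R=t\}$ of one fixed polynomial $R$. If $\deg R=2$, then $\dot A(\lambda)$ is a multiple of $\nabla^2R$. If $\deg R=1$, the quadric is a pair of parallel hyperplanes, and $\dot A(\lambda)$ is a multiple of $\nabla R\,\nabla R'$. In either case $\dot A$ has a fixed direction on an interval, and so on all of $(0,1)$. ∎

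Straight lines do carry nonlinear Bayes rules; the estimates of Berger [1] are examples. Thus the data can be used, in a Bayes manner, to weight two fixed smoothers. They cannot be so used to pick a point on an analytic curve of symmetric smoothers that is not straight, unless the resulting estimate is linear.

We close with the limits of these results. They assume that $\sigma^2$ is known and that one parameter is tuned. They show that a dominating estimate exists, but they do not construct it or bound the gain from below. For convex penalties with fixed $\lambda$, the results of [5,6] show that no estimate improves the risk everywhere by more than a universal factor. Finally, we have not classified tuned estimates for penalties that are neither seminorms nor semialgebraic; for those, Theorem 3 covers only fixed $\lambda$.
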